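# THE COMPLEXITY OF NEAR-MINIMUM-KL STEERING THROUGH A NORMALIZED READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An explicit test decides whether a bounded intervention before RMSNorm and a linear readout can exactly realize the minimum-KL target for a score increase. The known quantitative version of this test loses a factor exponential in the logit range $M$. We determine how far an efficient method can reduce this loss. Fix a baseline norm $H$, budget $r$, and normalization constant $\varepsilon$ with $r(H-r)>\varepsilon$. For every $\zeta\in(0,1)$, it is NP-hard to distinguish two kinds of injective readout. In the first, one steering direction raises an event probability from near zero to near one with excess KL at most $\exp(-M^{1-\zeta})$. In the second, every intervention within budget leaves the probability near zero. Conversely, for every $k$, the least reachable divergence from the target can be approximated within a factor $O(M^3e^{M/k})$, plus an arbitrarily small additive error. On $m$ tokens this takes time $m^{O(k^2)}$ times a polynomial, and the exponent $k^2$ is optimal under the Gap Exponential Time Hypothesis (Gap-ETH). If $r(H-r)\le\varepsilon$, or if the centered readout has a nullspace, one convex program gives a factor $9M^2$. The lower bounds concern worst-case readouts.

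## 1 INTRODUCTION

Activation steering edits a hidden state to raise the expected value of a token score. Among all next-token distributions with a prescribed gain, an exponential tilt of the baseline has the least steered-to-baseline KL (Csiszár, 1975). Anonymous (2026) uses this tilt as a benchmark for interventions placed just before the final RMSNorm. That paper shows that the tilt is reachable exactly when three checkable conditions hold, concerning the readout range, normalization, and the budget.

Exact attainment fails for every lexical score tested there, so it matters how close an intervention can come. The same paper bounds the least divergence $\mathcal J_r$ from the target in terms of the distance $d_\lambda$ between the target logits and the reachable logits:

$$\frac{e^{-M}}{2m}\,d_\lambda^2\;\le\;\mathcal J_r\;\le\;\frac14\,d_\lambda^2. \tag{1}$$

Here $m$ is the vocabulary size and $M$ bounds the logit range. The left side is also its lower bound on excess KL. The two sides differ by a factor of order $me^M$, and the authors caution that the bound may therefore say little about the actual cost.

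Could another efficiently computable quantity replace $d_\lambda^2$ and close this gap? We show that the answer depends on whether the readout is injective and on the sign of $r(H-r)-\varepsilon$.

**Main result and consequences.** Fix $H,r,\varepsilon$ with $r(H-r)>\varepsilon$. We construct injective readouts for which it is NP-hard to tell almost perfect steering from almost no steering (Theorem 2). Unless P = NP, no polynomial-time estimate reduces the gap in (1) to $\exp(M^{1-\zeta})$ for any fixed $\zeta>0$. The hard instances pass the range and normalization conditions. Appending a single zero column to the readout makes all of their targets exactly attainable.

**Matching upper bounds.** The exponent $M$ can nevertheless be divided by any constant $k$ in polynomial time (Theorem 3). The degree of the polynomial is $O(k^2)$, which is optimal under Gap-ETH. Outside the hard regime the exponential factor disappears (Theorem 4). These algorithms approximate $\mathcal J_r$, with an arbitrarily small additive error. The lower bounds apply both to $\mathcal J_r$ and to excess KL.

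**Relation to prior work.** Other recent formulations of selective steering use a probe hyperplane (Park et al., 2026), a local Fisher surrogate (Entesari et al., 2026), or a feature-level cost at fixed norm (Nguyen et al., 2026). For global minimum-KL steering through the normalized readout, we know of no earlier hardness result and no guarantee better than (1). Our convex relaxation is adapted from the conic representation in Anonymous (2026, Theorem 6).

The reduction starts from the hardness of maximizing a convex quadratic over a polytope (Bellare & Rogaway, 1995; Brieden, 2002; Knauer et al., 2013). It also uses the standard grouping of clauses into blocks (see Dinur & Manurangsi, 2018). A steering instance has no polytope constraints and no biases, so we must enforce the constraints through competition between tokens, using rows of nearly the smallest possible norm. The closest analogue of our time–accuracy tradeoff is the nearly tight $2^{1/\text{margin}^2}$ dependence for proper agnostic learning of halfspaces (Diakonikolas et al., 2019). The mechanism resembles that of entropy neurons, which rescale logits by writing into an approximate nullspace before normalization (Stolfo et al., 2024).

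The algorithm combines eigenspace enumeration (see Arora et al., 2015) with the step to the boundary along a low-curvature direction used in trust-region methods (Moré & Sorensen, 1983). It calls the algorithm of Bienstock (2016) as a subroutine.

## 2 A QUANTITATIVE BENCHMARK FOR SELECTIVE STEERING

### 2.1 Activation model and excess KL

We use the model of Anonymous (2026). For $W\in\mathbb R^{m\times d}$, $h_0\in\mathbb R^d$, and $\varepsilon,r>0$, put

$$N_\varepsilon(h)=\frac{h}{\sqrt{\|h\|^2+\varepsilon}},\qquad p_h=\operatorname{softmax}(WN_\varepsilon(h)),\qquad \mathcal D_r=\{h:\|h-h_0\|\le r\}.$$

Write $H=\|h_0\|$ and $p_0=p_{h_0}$. The centered readout is $A=(I-\mathbf 1\mathbf 1^\top/m)W$.

Fix a score $f\in\mathbb R^m$ and a gain $0<\Delta<\max_i f_i-\mathbb E_{p_0}f$. The benchmark $\mathcal I(\Delta)$ is the least value of $D_{\rm KL}(p\|p_0)$ over all $p$ with gain at least $\Delta$. It is attained by the tilt $q\propto p_0e^{\lambda f}$ with gain exactly $\Delta$. Let $\mathcal K_r(\Delta)$ be the same minimum over $\{p_h:h\in\mathcal D_r\}$, or $+\infty$ if the gain is infeasible. Define

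$$\mathcal E_r=\mathcal K_r(\Delta)-\mathcal I(\Delta),\qquad \mathcal J_r=\min_{h\in\mathcal D_r}D_{\rm KL}(p_h\|q).$$

We call these the *excess KL* and the *target divergence*. Every distribution $p$ satisfies

$$D_{\rm KL}(p\|p_0)-\mathcal I(\Delta)=D_{\rm KL}(p\|q)+\lambda(\mathbb E_pf-\mathbb E_{p_0}f-\Delta), \tag{2}$$

so $\mathcal J_r\le\mathcal E_r$.

With $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$ and rows $W_i$, the logit range is

$$M=\max\Big\{1,\ \max_{i,j}\|W_i-W_j\|,\ \operatorname{osc}(\log q)\Big\}.$$

Anonymous (2026) multiplies the middle term by $\max_{\mathcal D_r}\|N_\varepsilon\|$, which is a constant once $H,r,\varepsilon$ are fixed.

An instance consists of rational $W,h_0,\varepsilon,r,f$ and a rational required mean. Its *size* $S$ is its bit length plus $M$. Polynomial time always means polynomial in $S$, so hardness cannot come from exponentially large weights.

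### 2.2 When is the normalized ball convex?

Lift $h$ to the unit vector $y=(z,v)=(h,\sqrt\varepsilon)/\sqrt{\|h\|^2+\varepsilon}$, so that $z=N_\varepsilon(h)$. Put $\kappa=H^2-r^2-\varepsilon$ and

$$\mathcal Y=\Big\{(z,v):\ \|z\|^2+v^2\le1,\ \ v>0,\ \ 2\sqrt\varepsilon\,\langle h_0,z\rangle\ge\kappa v+\varepsilon/v\Big\}. \tag{3}$$

**Proposition 1 (The convexity threshold).** *The set $\mathcal Y$ is compact and convex, and its unit vectors are exactly the lifts of $\mathcal D_r$. If $r(H-r)\le\varepsilon$, then $N_\varepsilon(\mathcal D_r)$ is the projection of $\mathcal Y$ onto $z$ and is therefore convex. If $r(H-r)>\varepsilon$ and $d\ge2$, then $N_\varepsilon(\mathcal D_r)$ is not convex.*

Appendix A gives the proof. In the nonconvex regime, the component of $z$ along $h_0$ reaches its minimum only when the activation has a sideways component. The lower bound makes the choice of that component difficult.

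## 3 CAN NEAR-ATTAINMENT BE RECOGNIZED EFFICIENTLY?

### 3.1 Almost perfect steering versus almost none

Fix positive rationals $H,r,\varepsilon$ with $r(H-r)>\varepsilon$, and a rational $\eta\in(0,1/4)$. Call an instance with these parameters *admissible* if it has the following properties.

- The score is the indicator of an event $E$ with $p_0(E)\le\eta$, and the required probability is $1-\eta$.
- The matrix $A$ is injective, and $q=\operatorname{softmax}(Wz)$ for some $\|z\|<1$. Thus the range and normalization conditions hold.
- After a zero column is appended to $W$ and a zero coordinate to $h_0$, the target is exactly attainable within budget $r$.

For a tolerance exponent $L$ depending on $M$, consider two cases.

**Yes.** There is $h_*\in\mathcal D_r$ such that, for every $\pi\in(p_0(E),1-\eta]$, some $h$ on the segment $[h_0,h_*]$ satisfies
$$p_h(E)=\pi,\qquad D_{\rm KL}(p_h\|p_0)\le\mathcal I(\pi-p_0(E))+e^{-L}.$$

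**No.** Every $h\in\mathcal D_r$ has $p_h(E)\le\eta$.

**Theorem 2 (Hardness of near-attainment).** *The following hold for admissible instances.*

*(a) For each fixed $\zeta\in(0,1)$, distinguishing Yes from No with $L=M^{1-\zeta}$ is NP-hard, even when $S$ is polynomial in $M$.*

*(b) Assume Gap-ETH. There are $c_0,k_0>0$ such that, for each fixed $k\ge k_0$, no algorithm distinguishes Yes from No with $L=M/k$ in time $O(S^{c_0k^2})$. This holds even when $M=O(k\log m)$ and $M$ exceeds any prescribed constant.*

*(c) Both statements remain true if No is replaced by $L\le\mathcal E_r<\infty$.*

Gap-ETH asserts that distinguishing satisfiable 3-CNF formulas from those far from satisfiable takes exponential time. Appendix B states it precisely and proves the theorem.

In the Yes case, $\mathcal J_r\le\mathcal E_r\le e^{-L}$. In the No case, Pinsker's inequality gives $\mathcal J_r\ge2(1-2\eta)^2\ge1/2$. Applying (a) with $\zeta/2$ shows that, unless P = NP, no polynomial-time algorithm estimates $\mathcal J_r$ within a factor $\operatorname{poly}(S)\exp(M^{1-\zeta})$. By (c), the same is true of $\mathcal E_r$ even when the gain is promised to be feasible. A finite excess never exceeds $2M$, so the large alternative in (c) is nearly as large as possible.

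### 3.2 Where the difficulty comes from

In the construction, the event becomes likely only if the normalized activation shrinks along the baseline direction. Because $r(H-r)>\varepsilon$, enough shrinkage requires a sideways component of substantial norm.

The vocabulary also contains *guard tokens*, whose baseline probabilities are exponentially small. A sideways component that encodes a satisfying assignment keeps all guards negligible. If the formula is far from satisfiable, any sideways component that would raise the event probability above $\eta$ instead makes a guard dominate the event. A zero column supplies a direction that no guard can detect, which is why it removes the obstruction.

Guards that test one constraint each give (a). For (b), each guard tests a weighted average of $B$ constraints. This divides the row norms by about $\sqrt B$ and multiplies the vocabulary size by $2^{O(B)}$, which produces the exponent $k^2$.

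## 4 AN ALGORITHM THAT MATCHES THE LOWER BOUND

**Theorem 3 (Dividing the exponent by $k$).** *There are an absolute constant $C$ and a deterministic algorithm with the following guarantee. Given any instance, an integer $k\ge1$, and $\delta\in(0,1)$, it returns $h\in\mathcal D_r$ with*
$$D_{\rm KL}(p_h\|q)\le CM^3e^{M/k}\,\mathcal J_r+\delta$$
*in time $m^{O(k^2)}\operatorname{poly}(S,\log(1/\delta))$.*

The output also certifies a lower bound on excess KL:
$$\mathcal E_r\ \ge\ \mathcal J_r\ \ge\ \frac{e^{-M/k}}{CM^3}\big(D_{\rm KL}(p_h\|q)-\delta\big).$$
Unlike (1), this has no loss depending on the vocabulary size.

The algorithm optimizes over $\mathcal Y$ and must then return to the unit sphere. It uses the spectrum of the Fisher matrix at the target. If few eigenvalues are small, their eigenspace can be searched. If many are small, their span contains a long vector that changes every logit difference by $O(M/k)$, and this vector supplies the missing norm. Appendix C chooses a scale at which the two arguments combine.

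Run the algorithm with parameter $2k$ and $\delta=1/8$. Once $M$ exceeds a sufficiently large constant multiple of $k\log(2k)$, it returns divergence below $1/4$ on every Yes instance with $L=M/k$. It therefore separates the cases in Theorem 2(b). Under Gap-ETH, the exponent $O(k^2)$ in Theorem 3 cannot be replaced by $o(k^2)$.

## 5 CONVEX IMAGES REMOVE THE EXPONENTIAL FACTOR

**Theorem 4 (The convex regime).** *Suppose $r(H-r)\le\varepsilon$ or $\ker A\ne\{0\}$. Then the convex program*
$$F_*=\min_{(z,v)\in\mathcal Y}D_{\rm KL}\big(q\,\|\operatorname{softmax}(Wz)\big)$$
*satisfies $F_*/(3M)\le\mathcal J_r\le3MF_*$. An activation $h\in\mathcal D_r$ with $D_{\rm KL}(p_h\|q)\le9M^2\mathcal J_r+\delta$ can be found in time $\operatorname{poly}(S,\log(1/\delta))$.*

Appendix C.2 gives the proof. Theorems 2–4 classify every fixed triple of positive rationals $(H,r,\varepsilon)$, assuming P ≠ NP. A polynomial-time factor polynomial in $M$ is available for all readouts exactly when $r(H-r)\le\varepsilon$. Otherwise $O(M^3e^{M/k})$ is available for every fixed $k$, and $\exp(M^{1-\zeta})$ is available for no fixed $\zeta>0$.

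## 6 SCOPE

**Pretrained readouts.** The in-range diagnostic of Anonymous (2026) has $r=0.1H$, $\varepsilon<10^{-8}H^2$, and a numerically injective readout. These parameters lie in the regime of Theorem 2. The theorem limits guarantees that hold for all readouts. It does not show that any particular checkpoint is hard to steer.

**The score constraint.** If an algorithm above returns divergence $D$, Pinsker's inequality puts its gain within $\operatorname{osc}(f)\sqrt{D/2}$ of $\Delta$. By (2) and $\lambda\operatorname{osc}(f)\le2M$, its KL cost is at most $\mathcal I(\Delta)+D+M\sqrt{2D}$. We do not claim a multiplicative approximation to $\mathcal E_r$ under the exact constraint. We also leave open the best power of $M$ in Theorem 4.

## 7 CONCLUSION

For injective readouts with $r(H-r)>\varepsilon$, an almost exponential loss in the quantitative attainment test is unavoidable in polynomial time unless P = NP. Dividing its exponent by $k$ is possible, and under Gap-ETH requires a running time of degree $\Theta(k^2)$. One null direction, or parameters on the other side of the threshold, reduces the loss to a polynomial in the logit range.

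## A GEOMETRY OF THE NORMALIZED BALL

### A.1 Proof of Proposition 1

The function $\kappa v+\varepsilon/v$ is convex for $v>0$, so $\mathcal Y$ is convex. Its constraints force
$$v\ge v_{\min}:=\frac{\varepsilon}{2\sqrt\varepsilon H+|\kappa|},$$
so it is compact. Each unit vector with $v>0$ is the lift of $h=\sqrt\varepsilon z/v$. Using $\|h\|^2=\varepsilon/v^2-\varepsilon$, we obtain
$$2\sqrt\varepsilon\,\langle h_0,z\rangle-\kappa v-\varepsilon/v=v\,\big(r^2-\|h-h_0\|^2\big). \tag{4}$$
This identifies the unit vectors of $\mathcal Y$.

When $\kappa>0$, the AM–GM inequality gives
$$\langle h_0,z\rangle\ge\sqrt\kappa\quad\text{on }\mathcal Y,\qquad\text{with equality only if }v^2=\varepsilon/\kappa. \tag{5}$$
Direct expansion also gives
$$1-\frac{\kappa}{H^2}-\frac\varepsilon\kappa=\frac{H^2r^2-(r^2+\varepsilon)^2}{H^2\kappa}, \tag{6}$$
which has the sign of $r(H-r)-\varepsilon$.

Suppose $r(H-r)\le\varepsilon$ and $(z,v)\in\mathcal Y$. We increase $v$ to $v'=\sqrt{1-\|z\|^2}$. If $\kappa\le0$, then $\kappa v+\varepsilon/v$ is decreasing, so $(z,v')\in\mathcal Y$. If $\kappa>0$, it is decreasing for $v^2\le\varepsilon/\kappa$, and (5)–(6) give $v'^2\le1-\kappa/H^2\le\varepsilon/\kappa$. Again $(z,v')\in\mathcal Y$. Thus $z\in N_\varepsilon(\mathcal D_r)$.

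Suppose instead that $r(H-r)>\varepsilon$ and $d\ge2$. Then $H^2>Hr>r^2+\varepsilon$, so $\kappa>0$. Let $s$ be the component of $z$ along $h_0$, and let $\varrho$ be the norm of its orthogonal component. By (5), every $z\in N_\varepsilon(\mathcal D_r)$ has
$$s\ge s_{\min}:=\sqrt\kappa/H.$$
The points of $N_\varepsilon(\mathcal D_r)$ with $s=s_{\min}$ are exactly those for which $\varrho^2$ equals the positive number (6). The midpoint of two opposite such points has $s=s_{\min}$ and $\varrho=0$, so it lies outside the set. □

### A.2 A strictly increasing support function

Assume $r(H-r)>\varepsilon$. By rotational symmetry about $h_0$, there is a compact planar set $\Gamma$, the same for every $d\ge2$, such that
$$z\in N_\varepsilon(\mathcal D_r)\iff(s,\varrho)\in\Gamma.$$
Define $\mu(c)=\min_\Gamma(s+c\varrho)$.

**Lemma 5.** *For all sufficiently small $c>0$, every minimizer of $s+c\varrho$ has $\varrho>0$, and $\mu(c')>\mu(c)$ for every $c'>c$.*

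*Proof.* Let $s_a=\min\{s:(s,0)\in\Gamma\}$; the baseline belongs to this set. Section A.1 shows that $s_a>s_{\min}=\mu(0)$. Hence $\mu(c)<s_a$ for small $c$, which proves the first claim. Now take a minimizer for $c'$. If it has $\varrho=0$, then $\mu(c')\ge s_a>\mu(c)$. Otherwise $\mu(c')>s+c\varrho\ge\mu(c)$. □

## B PROOF OF THE LOWER BOUNDS

### B.1 A norm gap from satisfiability

Consider formulas on $n$ variables in which each clause lists three literals, with repetitions allowed, and each variable occurs at most $R$ times. Call a formula *$\gamma$-far* if every assignment violates at least $\gamma n$ clauses.

By the PCP theorem, there are constants $R$ and $\gamma\in(0,1)$ for which distinguishing satisfiable from $\gamma$-far formulas is NP-hard. Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) states that, for some such constants and some $\delta_0>0$, this cannot be done in time $O(2^{\delta_0n})$. See Dinur & Manurangsi (2018, Theorem 6 and Conjecture 7). Their statements count clauses, which changes only the constants. By adding unused variables, we may assume that $n$ is a perfect square.

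Encode assignments as $\sigma\in\{-1,1\}^n$, with $1$ meaning true. List vectors $a_1,\dots,a_{n_a}\in\mathbb Z^n$ as follows. Include all $\pm e_i$. For each clause, include the vector $a$ for which $\langle a,\sigma\rangle$ is the number of false literals minus the number of true ones.

A satisfying assignment has $\langle a_j,\sigma\rangle\le1$ for all $j$. We have $2n\le n_a\le(R+2)n$. The matrix with rows $a_j$ has absolute row sums at most $3$ and absolute column sums at most $R+2$. Its operator norm is therefore at most $\sqrt{3(R+2)}$.

**Lemma 6.** *Put $\vartheta=\sqrt{1-3\gamma/(8R)}<1$ and $C_1=1+\sqrt{8/\gamma}$. If the formula is $\gamma$-far, then all $X\in\mathbb R^n$ and $t\in\mathbb R$ satisfy*
$$\frac{\|X\|}{\sqrt n}\le\vartheta t+C_1\,\mathrm{err},\qquad\text{where}\quad \mathrm{err}=\Big(\frac1n\sum_j(\langle a_j,X\rangle-t)_+^2\Big)^{1/2}.$$

*Proof.* The vectors $\pm e_i$ give $\sum_i(|X_i|-t)_+^2\le n\,\mathrm{err}^2$. If $t\le0$, then both $|t|$ and $\|X\|/\sqrt n$ are at most $\mathrm{err}$, and the claim follows from $C_1\ge2$.

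Let $t>0$, and obtain $X'$ by clipping each coordinate of $X$ to $[-t,t]$. Then $\|X\|\le\|X'\|+\sqrt n\,\mathrm{err}$. The assignment $\operatorname{sign}(X)$, with $\operatorname{sign}(0)=1$, violates at least $\gamma n$ clauses. For each of these, $\langle a_j,X\rangle$ is the sum of $|X_i|$ over its three literals.

Suppose that in at least $\gamma n/2$ violated clauses all three terms exceed $t/2$. Then $\mathrm{err}^2\ge\gamma t^2/8$, so $\|X'\|/\sqrt n\le t\le\sqrt{8/\gamma}\,\mathrm{err}$. Otherwise at least $\gamma n/(2R)$ variables have $|X_i|\le t/2$, so $\|X'\|^2\le n\vartheta^2t^2$. Either bound gives the claim. □

### B.2 The readout

**Constants.** The following choices depend only on $H,r,\varepsilon,\eta,\gamma,R$.

Choose a rational $c\in(0,1/2]$ such that Lemma 5 applies to $c/\sqrt2$. Write a corresponding minimizer as $(s_*,\sqrt2w_*)\in\Gamma$, where $0<w_*<1$. Define
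$$\ell_*=s_*+cw_*=\mu(c/\sqrt2),\qquad 3\omega=\mu\big(c/\sqrt{1+\vartheta^2}\big)-\ell_*>0.$$
Put $C_2=1+C_1\sqrt{18(R+2)}/\vartheta$. Choose a rational $\beta$ with
$$0<\beta\le\min\{w_*/2,\ \omega/C_2\},$$
and set $\alpha=\beta^2s_{\min}$. Finally, choose an integer $\Lambda$ with $e^{\Lambda\omega}\ge4/\eta$, and let $n_E=\lceil e^{\Lambda(\ell_*+\omega)}\rceil$.

**Coordinates.** Let $d=n+2$ and $h_0=(H,0,0)$. Write $z=(s,w,x)$ with $x\in\mathbb R^n$, and define
$$\ell(z)=s+cw,\qquad t(z)=w+\beta s.$$
Both have absolute value at most $2$ on the unit ball. The normalized baseline is $z_0=(s_0,0,0)$. Since $(s_0,0)\in\Gamma$, we have $s_0\ge\ell_*+3\omega$.

**Guards.** Let $B$ be an integer with $1\le B\le n$. Partition the indices $j$ into $\lceil n_a/B\rceil$ blocks of size at most $B$. For each block $T$ and each $\nu\in\mathbb Z_{\ge0}^T$ with $\|\nu\|^2\le4B$, define the linear form
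$$g_{T,\nu}(z)=\frac1B\sum_{j\in T}\nu_j\big(\sqrt n\,\langle a_j,x\rangle-t(z)\big)-\beta\,t(z).$$
Every such $\nu$ has $\|\nu\|_1\le2B$. Each block therefore has at most $\binom{3B}{B}\le8^B$ forms.

**Tokens.** The rows of $W$ are given by the following logits.

| Tokens | Number | Logit |
|---|---|---|
| Event tokens, forming $E$ | $n_E$ | $-\Lambda\,\ell(z)$ |
| Reference token | $1$ | $0$ |
| Guard tokens | one for each $(T,\nu)$ | $G\,g_{T,\nu}(z)$ |

The vocabulary size $m=O(n8^B)$ does not depend on $G$. We take $G$ to be an integer with $G\ge C_0\log m$, where $C_0$ is a sufficiently large constant.

By the operator norm bound, the $x$-part of each form $g_{T,\nu}$ has norm at most $2\sqrt{3(R+2)n/B}$. Its other coefficients are bounded by a constant. The guard with $\nu=0$ has row norm at least $\beta G$. Hence, for a constant $C_3$,
$$\beta G\le\max_{i,j}\|W_i-W_j\|\le C_3G\sqrt{n/B}. \tag{7}$$

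The *weight* of a token is the exponential of its logit. The total event weight satisfies
$$n_Ee^{-\Lambda\ell(z)}\ge4/\eta\ \text{ if }\ell(z)\le\ell_*,\qquad n_Ee^{-\Lambda\ell(z)}\le\eta/2\ \text{ if }\ell(z)\ge\ell_*+2\omega. \tag{8}$$

Call $z$ *quiet* if every $g_{T,\nu}(z)\le-\alpha$. At a quiet point, the guards have total weight at most $\chi:=me^{-\alpha G}\le1$. By (8), a quiet point with $\ell(z)\le\ell_*$ gives $E$ probability at least $1-\eta/2$.

### B.3 Admissibility

At the baseline,
$$g_{T,\nu}(z_0)=-(\|\nu\|_1/B+\beta)\,\beta s_0\in[-2,-\alpha].$$
Thus $z_0$ is quiet. The reference token has weight one, so (8) gives $p_0(E)\le\eta/2$.

Suppose $Az=0$. Then all logits equal the reference logit, which is zero. The guard with $\nu=0$ gives $t(z)=0$, and the guards that test only $a_j=e_i$ give $x=0$. Since also $\ell(z)=0$ and $c\beta<1$, we get $z=0$. So $A$ is injective.

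The vector $u=(-1,\beta,0)$ satisfies $Wu=\Lambda(1-c\beta)\mathbf 1_E$. The tilts of $p_0$ therefore correspond to the ray from $z_0$ in direction $u$. This ray contains
$$z_1=\big(s_*,\ \beta(s_0-s_*),\ 0\big).$$
The second coordinate of $z_1$ lies in $[0,w_*]$, so $\|z_1\|<1$ and $\ell(z_1)\le\ell_*$. Its guard logits equal those at $z_0$, so its event probability exceeds $1-\eta$. The normalized target consequently lies on $[z_0,z_1]$, inside the open unit ball. In particular, $\operatorname{osc}(\log q)$ is at most the row diameter, and both bounds in (7) hold for $M$.

Now append a zero column. Choose the new coordinate of $z_1$ so that $\varrho=\sqrt2w_*$. The resulting point is reachable and has the same logits as $z_1$. With a nullspace, the reachable centered logits form a convex set (Anonymous, 2026, Theorem 6; see also Appendix C.2). The target is therefore reachable as well.

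### B.4 Satisfiable formulas

Let $\sigma$ satisfy the formula. The point $z_*=(s_*,w_*,w_*\sigma/\sqrt n)$ has $\varrho=\sqrt2w_*$, so $z_*=N_\varepsilon(h_*)$ for some $h_*\in\mathcal D_r$.

Every $h\in[h_0,h_*]$ normalizes to a point $(s,w,w\sigma/\sqrt n)$ with $w\ge0$ and $s\ge s_{\min}$. At this point,
$$\sqrt n\,\langle a_j,x\rangle\le w\le t(z),\qquad t(z)\ge\beta s_{\min},$$
so it is quiet. Since $\ell(z_*)=\ell_*$, we have $p_{h_*}(E)>1-\eta$. By continuity, each $\pi\in(p_0(E),1-\eta]$ equals $p_h(E)$ for some $h$ on the segment.

For this $h$, the KL chain rule gives
$$D_{\rm KL}(p_h\|p_0)-\mathcal I(\pi-p_0(E))=\pi D_E+(1-\pi)D_{E^c}, \tag{9}$$
where $D_E$ and $D_{E^c}$ are the divergences between the conditional laws. Both conditional laws on $E$ are uniform, so $D_E=0$.

On $E^c$, the total weight is at least $1$ at $h$ and at most $1+\chi$ at $h_0$. The reference logit is unchanged. The guards have conditional probability at most $\chi$ at $h$, and each guard logit has increased by at most $2G$. Therefore
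$$D_{E^c}\le2G\chi+\log(1+\chi)\le(2G+1)\,me^{-\alpha G}\le e^{-\alpha G/2} \tag{10}$$
when $C_0$ is large. The instance is a Yes instance for every $L\le\alpha G/2$.

### B.5 Formulas far from satisfiable

Let the formula be $\gamma$-far, and let $z=N_\varepsilon(h)$ with $h\in\mathcal D_r$. We show that $p_h(E)\le\eta/2$.

If some $g_{T,\nu}(z)>\beta$, then $p_h(E)\le n_Ee^{2\Lambda-\beta G}\le\eta/2$ for large $C_0$. Assume from now on that every $g_{T,\nu}(z)\le\beta$.

Put $b_j=(\sqrt n\langle a_j,x\rangle-t(z))_+$, and let $b_T$ be the restriction to a block. If $b_T\ne0$, take
$$\nu=\big\lfloor2\sqrt B\,b_T/\|b_T\|\big\rfloor$$
coordinatewise. This vector indexes a guard and vanishes wherever $b_j=0$. Moreover,
$$\langle\nu,b_T\rangle\ge2\sqrt B\,\|b_T\|-\|b_T\|_1\ge\sqrt B\,\|b_T\|.$$
The bound on this guard yields $\|b_T\|/\sqrt B\le\beta+\beta t(z)\le3\beta$. Summing over blocks,
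$$\sum_jb_j^2\le9\beta^2B\lceil n_a/B\rceil\le18(R+2)\beta^2n.$$

Lemma 6, applied to $X=\sqrt n\,x$, now gives $\|x\|\le\vartheta(w+C_2\beta)$. In particular $w+C_2\beta\ge0$. By the triangle inequality,
$$\varrho=\|(w,x)\|\le\sqrt{1+\vartheta^2}\,(w+C_2\beta)+C_2\beta\le\sqrt{1+\vartheta^2}\,(w+2C_2\beta).$$
Since $(s,\varrho)\in\Gamma$ and $2cC_2\beta\le\omega$,
$$\ell(z)\ge s+\frac{c\varrho}{\sqrt{1+\vartheta^2}}-2cC_2\beta\ge\ell_*+2\omega.$$
Equation (8) gives $p_h(E)\le\eta/2$. The instance is a No instance.

### B.6 Choosing the block size

**Part (a).** Take $B=1$ and $G=n^p$, where $p$ is a fixed integer with $p>(p+1/2)(1-\zeta)$. The reduction runs in polynomial time. By (7), $\beta n^p\le M\le C_3n^{p+1/2}$, so $S$ is polynomial in both $n$ and $M$. For large $n$, we have $G\ge C_0\log m$ and $M^{1-\zeta}\le\alpha G/2$. Sections B.4 and B.5 prove (a).

**Part (b).** Put $C_4=2C_3/\alpha$, increasing $C_3$ if necessary so that $C_4$ is an integer. For $k\ge C_4$, take
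$$B=\lceil C_4^2n/k^2\rceil,\qquad G=\lceil C_0\log m\rceil.$$
By (7), $M/k\le\alpha G/2$ and $M=O(k\log m)$. Also $M\ge\beta G$ tends to infinity with $n$.

Both $S$ and the construction time are at most $8^B\operatorname{poly}(n)$, which is at most $2^{4C_4^2n/k^2}$ for large $n$. Set $c_0=\delta_0/(8C_4^2)$, and choose $k_0\ge C_4$ with $4C_4^2/k_0^2\le\delta_0/2$. An $O(S^{c_0k^2})$-time algorithm would distinguish satisfiable from $\gamma$-far formulas in time $O(2^{\delta_0n/2})$. This contradicts Gap-ETH.

### B.7 Making the gain feasible

For (c), add one token $o$ to $E$, with logit $-\Lambda\ell(z)-4Gt(z)$. The identity $Wu=\Lambda(1-c\beta)\mathbf 1_E$ still holds, and so does (7) with a larger $C_3$.

At every point used in B.3 and B.4, we have $t(z)\ge\beta s_{\min}$. There the weight of $o$ is at most $e^{-4\alpha G}$ times that of another event token. Hence $p_0(E)\le\eta$, the lower bounds on event probabilities persist, and the instance is admissible. Relative to the other event tokens, the logit of $o$ is at least $-2G$ at $h_0$ and is negative along $[h_0,h_*]$. The argument for (10) thus also bounds $D_E$. By (9), satisfiable formulas still give Yes instances.

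For any formula, the point $z=(s_*,-\sqrt2w_*,0)$ is reachable and has $t(z)\le-w_*/2$. Every logit outside $E$ is at most $3G|t(z)|$, while that of $o$ is at least $4G|t(z)|-2\Lambda$. The probability of $E^c$ is therefore at most $me^{2\Lambda-Gw_*/2}\le\eta$ for large $C_0$. So $\mathcal E_r<\infty$.

Suppose the formula is $\gamma$-far. By B.5, the original event tokens always have total probability at most $\eta/2$. Any $h\in\mathcal D_r$ with $p_h(E)\ge1-\eta$ must have $p_h(o)\ge1/2$. Since $p_0(o)\le e^{-4\alpha G}$, data processing gives
$$D_{\rm KL}(p_h\|p_0)\ge2\alpha G-\log2.$$
On the other hand, $\mathcal I(\Delta)\le\log(1/p_0(E))\le\log(1+2e^\Lambda)$. Thus $\mathcal E_r\ge\alpha G/2$ for large $C_0$. Both choices in B.6 have $L\le\alpha G/2$, which completes the proof of Theorem 2. □

## C PROOFS OF THE UPPER BOUNDS

### C.1 KL comparisons on bounded logits

For $y=(z,v)\in\mathbb R^{d+1}$, write $Wy$ for $Wz$. Define
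$$p^y=\operatorname{softmax}(Wy),\qquad F(y)=D_{\rm KL}(q\|p^y),\qquad Q(u)=\operatorname{Var}_q(Wu).$$
The function $F$ is convex and $M$-Lipschitz. The quadratic form $Q$ is the Fisher information at the target. Part (i) below is a standard comparison for bounded likelihood ratios (Sason & Verdú, 2016).

**Lemma 7.** *Let $\|y\|,\|y'\|\le1$. Then:*

*(i) $F(y)/(3M)\le D_{\rm KL}(p^y\|q)\le3MF(y)$.*

*(ii) $Q(y-y')\le8M\big(F(y)+F(y')\big)$.*

*(iii) If $\operatorname{osc}(Wu)\le\Omega$, then $F(y+u)\le2e^\Omega\big(F(y)+Q(u)\big)$.*

*Proof.* Write $p=p^y$ and $X=\log(p/q)$. Since $\operatorname{osc}(X)\le2M$ and $\mathbb E_qe^X=1$, we have $|X|\le2M$. Put $\varphi(x)=e^x-1-x$ and $\psi(x)=xe^x-e^x+1$. Then
$$F(y)=\mathbb E_q\varphi(X),\qquad D_{\rm KL}(p\|q)=\mathbb E_q\psi(X).$$

(i) For $x>0$, the ratio $\psi'(x)/\varphi'(x)=x/(1-e^{-x})$ lies in $[1,1+x]$. By integration, so does $\psi(x)/\varphi(x)$. Negative arguments follow from $\psi(-x)/\varphi(-x)=\varphi(x)/\psi(x)$. Finally, $1+2M\le3M$.

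(ii) We have $x^2\le(2+|x|)\varphi(x)$. For $x\ge0$ this follows from $\varphi(x)\ge x^2/2$. For $x=-a<0$ it reads $(2+a)e^{-a}-2+a\ge0$, whose left side vanishes at zero and is nondecreasing. Hence $\mathbb E_qX^2\le4MF(y)$. Up to an additive constant, $W(y-y')$ is the difference of the two log ratios. Now use $(a-a')^2\le2a^2+2a'^2$.

(iii) Let $Y=Wu-\mathbb E_qWu$ and $Z=e^Y-1$, so that $|Y|\le\Omega$. Then
$$F(y+u)-F(y)=\log\mathbb E_pe^Y\le\mathbb E_q\varphi(Y)+\sum_i(p_i-q_i)Z_i.$$
The first term is at most $e^\Omega Q(u)/2$. For the second, write
$$p_i-q_i=(\sqrt{p_i}-\sqrt{q_i})^2+2\sqrt{q_i}(\sqrt{p_i}-\sqrt{q_i}).$$
We have $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le F(y)$, as well as $Z\le e^\Omega-1$ and $|Z|\le e^\Omega|Y|$. By Cauchy–Schwarz, the second term is at most
$$(e^\Omega-1)F(y)+2e^\Omega\sqrt{F(y)Q(u)}\le(2e^\Omega-1)F(y)+e^\Omega Q(u).$$
Adding the bounds proves (iii). □

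### C.2 Proof of Theorem 4

Under either hypothesis, each $y\in\mathcal Y$ can be moved to a unit vector of $\mathcal Y$ without changing $p^y$. If $r(H-r)\le\varepsilon$, increase $v$ as in A.1. If $\ker A\ne\{0\}$, choose a nonzero null vector having nonnegative inner product with $h_0$. Add a nonnegative multiple of it to $z$ until $\|y\|=1$. This preserves (3).

The reachable distributions are therefore exactly $\{p^y:y\in\mathcal Y\}$. Lemma 7(i) gives both bounds on $\mathcal J_r$. A point with $F(y)\le F_*+\delta/(3M)$ has $D_{\rm KL}(p^y\|q)\le9M^2\mathcal J_r+\delta$. Section C.4 covers the running time. □

### C.3 Proof of Theorem 3

We prove the bound with $e^{12M/k}$ in place of $e^{M/k}$. Running the procedure with $12k$ then gives the theorem.

Let $y^*$ minimize $F$ over the unit vectors of $\mathcal Y$. We have $F(y^*)\le2M$, and Lemma 7(i) gives $F(y^*)\le3M\mathcal J_r$. Suppose first that we know a positive number $\theta\ge F(y^*)$.

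**Step 1: locate $y^*$ in an ellipsoid.** Find $\hat y\in\mathcal Y$ that minimizes $F$ to within $\theta$. Then $F(\hat y)\le2\theta$, and Lemma 7(ii) gives
$$Q(y^*-\hat y)\le\Theta:=24M\theta.$$

**Step 2: choose a scale.** For $\rho>0$, let $U_\rho$ be the span of the eigenvectors of $Q$ with eigenvalue at most $\Theta/\rho^2$. By Step 1, $y^*-\hat y$ is within distance $\rho$ of $U_\rho$. Take the smallest $\rho\in\{1/k,2/k,4/k,\dots\}$ such that
$$\rho\ge1\qquad\text{or}\qquad\dim U_\rho\le2+\rho^2k^2\log(2m). \tag{11}$$

**Step 3: list centers.** We construct $m^{O(k^2)}$ centers, one of which, $\bar y$, satisfies
$$\|y^*-\bar y\|^2\le2\rho^2. \tag{12}$$
If $\rho\ge1$, the center $0$ suffices. Otherwise let $d'=\dim U_\rho$. If $d'=0$, use $\hat y$. If $d'\ge1$, take a cubic grid of spacing $\rho/\sqrt{d'}$ in $U_\rho$, keep its points of norm at most $3$, and translate them by $\hat y$. Since $\|y^*-\hat y\|\le2$, one of these satisfies (12).

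Before translation, the grid cubes lie in a ball of radius $7/2$. Comparing volumes bounds their number by
$$(15/\rho)^{d'}\le(15k)^2(2m)^{3k^2}.$$
Here we used (11) and $\rho^2\log(15/\rho)\le3$ for $\rho\le1$. The points can be listed coordinate by coordinate.

**Step 4: approach the sphere.** For each center $\bar y$, minimize over $\mathcal Y$, to within $\theta$, the convex function
$$F(y)+\frac\theta{\rho^2}\big(1+\|\bar y\|^2-2\langle\bar y,y\rangle\big).$$
The bracket equals $(1-\|y\|^2)+\|y-\bar y\|^2$, a sum of two nonnegative terms. For a center satisfying (12), the objective at $y^*$ is at most $3\theta$. The computed point $y_1$ therefore has
$$F(y_1)\le4\theta,\qquad1-\|y_1\|^2\le4\rho^2,\qquad\|y_1-\bar y\|\le2\rho. \tag{13}$$

**Step 5a: reach the sphere when $\rho>1/k$.** In this case $\rho/2$ fails (11), and in particular $\rho<2$. The subspace $V=\{(z,0):z\perp h_0\}$ has codimension at most two. Thus $U_{\rho/2}\cap V$ contains orthonormal vectors $u_1,\dots,u_j$, where
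$$j=\lceil\rho^2k^2\log(2m)/4\rceil.$$
For any choice of signs, the vector $\xi=\rho j^{-1/2}(\pm u_1\pm\dots\pm u_j)$ has $\|\xi\|=\rho$ and $Q(\xi)\le4\Theta$.

With independent uniform signs, each $(W\xi)_i-(W\xi)_1$ is sub-Gaussian with variance proxy $\rho^2M^2/j$. Hence
$$\mathbb E\max_i|(W\xi)_i-(W\xi)_1|\le\rho M\sqrt{2\log(2m)/j}\le2\sqrt2\,M/k.$$
Some choice of signs therefore gives $\operatorname{osc}(W\xi)\le6M/k$. We find one by checking all $2^j=m^{O(k^2)}$ choices.

Replace $\xi$ by $-\xi$ if necessary so that $\langle y_1,\xi\rangle\ge0$. By (13), $\|y_1+2\xi\|\ge1$. Thus $y=y_1+\tau\xi$ is a unit vector for some $\tau\in[0,2]$. Since $\xi\in V$, neither $v$ nor $\langle h_0,z\rangle$ changes, so $y\in\mathcal Y$. Lemma 7(iii) gives
$$F(y)\le2e^{12M/k}(4\theta+16\Theta)\le776\,Me^{12M/k}\theta. \tag{14}$$

**Step 5b: reach the sphere when $\rho=1/k$.** By (12), (13), and Lemma 7(ii), the point $y^*$ solves
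$$y\in\mathcal Y,\qquad\|y\|=1,\qquad\|y-y_1\|^2\le16/k^2,\qquad Q(y-y_1)\le40M\theta. \tag{15}$$
Multiply the last constraint in (3) by $v$, and impose $v\ge v_{\min}$. Then (15) becomes a system of six inequalities of degree at most two, including a strictly convex one. Such a system can be solved in polynomial time, in the sense stated in C.4.

Any solution has $\operatorname{osc}(W(y-y_1))\le4M/k$. Lemma 7(iii) gives $F(y)\le2e^{4M/k}(4\theta+40M\theta)$, so (14) holds again.

**Step 6: remove the guess.** Put $\theta_0=\delta e^{-12M}/(5000M^2)$. Run Steps 1–5 for $\theta=\theta_0,2\theta_0,4\theta_0,\dots$, through the first value above $2M$. Discard any trial that fails to produce a unit vector of $\mathcal Y$. Return the activation whose lift has the smallest $F$ among those found.

There are $O(M+\log(1/\delta))$ values of $\theta$. One of them satisfies
$$F(y^*)\le\theta\le\theta_0+2F(y^*)\le\theta_0+6M\mathcal J_r.$$
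By (14) and Lemma 7(i), the output has
$$D_{\rm KL}(p_h\|q)\le2328\,M^2e^{12M/k}(\theta_0+6M\mathcal J_r)\le CM^3e^{12M/k}\mathcal J_r+\delta/2.$$
The remaining $\delta/2$ covers rounding. □

### C.4 Subroutines and numerical precision

The parameter $\lambda$, and hence $q$, can be computed to any polynomial number of bits by bisection. By (4), the lift of $h_0$ satisfies the budget inequality with slack $r^2v$. Shrinking it slightly gives the center of a ball of radius $2^{-\operatorname{poly}(S)}$ inside $\mathcal Y$. The ellipsoid method therefore solves each convex program above in time polynomial in $S$, $\log k$, and the number of accuracy bits (Grötschel et al., 1988).

For (15), we use Bienstock (2016, Theorem 1.3), which builds on Barvinok (1993). Given a fixed number of rational quadratic inequalities, at least one strictly convex, that algorithm either proves infeasibility or returns a point violating each inequality by at most $2^{-P}$. Its running time is polynomial in the bit length and $P$. We round the coefficients of (15) and relax its right sides by a matching amount, so that $y^*$ remains feasible.

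From an approximate unit vector of $\mathcal Y$, form $h=\sqrt\varepsilon z/v$ and move it to a nearby rational point of $\mathcal D_r$. Because $v_{\min}$ and $r$ are at least $2^{-\operatorname{poly}(S)}$, the resulting normalized activation differs from $z$ by at most $2^{\operatorname{poly}(S)-P}$. Since $F$ is $M$-Lipschitz, polynomially many bits make the effect on the final bound smaller than $\delta/2$.

Finally, Steps 2, 3, and 5a need only the eigendecomposition of a positive semidefinite form within $\theta$ of $Q$ in operator norm. That form is evaluated on vectors of bounded norm, so each estimate changes by $O(\theta)$. This affects only the absolute constants in $\Theta$ and (14).
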